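\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ah}{\mathit{Ah}}
\newcommand{\ex}{\mathit{exp}}
\newcommand{\ueq}{=^{?}}
\newcommand{\lt}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{Unification modulo associativity and one-sided distributivity\\ is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponentiation distributes over multiplication, and blockwise encryption distributes over concatenation. Unification modulo this law is decidable, and Kapur, Marshall and Narendran showed that it stays decidable when a fixed base is added. These results leave out the fact that multiplication and concatenation are associative. We prove that adding associativity, and nothing else, makes unification undecidable. The problem is undecidable already for an associative operator with one endomorphism, or with one automorphism, and already for a single equation with a fixed number of variables and no constants. The proof is a reduction from Hilbert's $10^{th}$ problem. The equations are made to say that a discrete interval exchange has a single orbit, and this property is then used to define multiplication.
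\end{abstract}

\section{Introduction}

Symbolic tools for protocol analysis search for attacks by unifying messages modulo the algebraic laws of the cryptographic operators. An attack that relies on a law missing from the model is not found. It is therefore important to know which laws can be included before unification becomes undecidable.

Kapur, Marshall and Narendran~\cite{KMN} studied this question for modular exponentiation. Their partial theory has the axioms
\begin{eqnarray}
\ex(g(X),Y) &=& g(X\circledast Y) \label{ax:g}\\
\ex(X*Y,Z) &=& \ex(X,Z)*\ex(Y,Z) \label{ax:d}
\end{eqnarray}
where $g$ is exponentiation with a fixed base. They proved that unification is decidable when $*$ and $\circledast$ are free, and undecidable (with free constants) when both are Abelian group operators. They asked how far the theory can be extended without losing decidability. Further subtheories are treated in~\cite{EMKN}. Here we add only the axiom
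\begin{eqnarray}
(X*Y)*Z &=& X*(Y*Z). \label{ax:a}
\end{eqnarray}

Axioms (\ref{ax:d}) and (\ref{ax:a}) are among the oldest objects of unification theory. Each is decidable alone, by the algorithms of Tid\'en and Arnborg~\cite{TA} and of Makanin~\cite{Mak}. Their union is known to be undecidable once a third law is added: a unit for the distributing operator~\cite{TA}, the other distributive law~\cite{SS}, or commutativity of $*$~\cite{Nar}. As far as we know, the status of the two axioms by themselves has remained open since the first of these results appeared in the 1980s. The same holds for their simplest case, in which the exponent is fixed. This is the theory $\Ah$ of semigroups with an endomorphism:
\[ (X*Y)*Z = X*(Y*Z), \qquad h(X*Y)=h(X)*h(Y). \]

Our main result is that $\Ah$-unification is undecidable, even for one equation without constants. So is unification modulo (\ref{ax:d}) and (\ref{ax:a}), and modulo (\ref{ax:g})--(\ref{ax:a}). The proof also works if $h$ is invertible, which covers encryption and decryption in ECB mode over associative concatenation. If one free constant is allowed, then (\ref{ax:g})--(\ref{ax:a}) stays undecidable under any nontrivial axioms for $\circledast$ that do not mention $*$, $\ex$ or $g$. Thus the obstacle found in~\cite{KMN} is present without commutativity, inverses, units, or any law for the exponents.

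The closest work in method is the recent proof that word equations with length constraints are undecidable, given by Gambhir~\cite{Gam} and in~\cite{Ter}. The latter paper uses a ternary Euclidean algorithm that comes from the study of periods of words. Section~\ref{sec:three} also rests on such an algorithm, that of Castelli, Mignosi and Restivo~\cite{CMR}, and we claim no priority for its use in proving undecidability. The theorem on length constraints does not apply to $\Ah$, however, which has no length function. What $\Ah$-equations can measure is a sum of integer weights of either sign, and a position that the equations leave free can carry any weight. We overcome this by passing to word equations that leave no position free. The only deep result that we use is the theorem of Davis, Putnam, Robinson and Matiyasevich.

Section~\ref{sec:shift} expresses addition and divisibility. Section~\ref{sec:rigid} introduces rigid equations and uses them to express that a graph given by a fixed number of parameters is a tree. Section~\ref{sec:three} obtains from such trees a relation of polynomial but superlinear growth. Section~\ref{sec:und} completes the reduction, and the last section compares the result with earlier ones.

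\section{Shift Equations}\label{sec:shift}

We use the integers as an alphabet. Thus $\Z^*$ is the set of finite words over $\Z$, and $\Z^+$ and $\N^+$ are the sets of nonempty words over $\Z$ and over $\N=\{0,1,\ldots\}$. The empty word is $\varepsilon$, and $\lt{k}$ is the word with the single letter $k$. The letters of $w$ are $w[0],\ldots,w[|w|-1]$. Intervals $[a,b)$ are sets of integers.

Interpret $*$ as concatenation, written by juxtaposition, and let $h$ add $1$ to every letter. All three sets of words are then models of $\Ah$. The model $\N^+$ is free on the generator $\lt0$, since every term in one variable $V$ equals a product of terms $h^k(V)$.

There are no constants, so a distinguished variable $A$ serves as the origin. Its value is always denoted by $\alpha$, and the number $m$ is represented by $h^m(\alpha)$. Since we have no control over $\alpha$, the definition has two halves.

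\begin{definition}\label{def:expr}
A relation $R\subseteq\N^k$ is \emph{expressible} if there is a finite set of equations over $\{*,h\}$, whose variables include $A,N_1,\ldots,N_k$, with the following properties.
\begin{itemize}
\item (Soundness) For every solution in $\Z^*$ with $\alpha\neq\varepsilon$ there is $(m_1,\ldots,m_k)\in R$ such that each $N_i$ has the value $h^{m_i}(\alpha)$.
\item (Completeness) For every $(m_1,\ldots,m_k)\in R$ there is a solution in $\N^+$ with $\alpha=\lt0$ in which each $N_i$ has the value $\lt{m_i}$.
\end{itemize}
\end{definition}

Expressible relations are closed under conjunction and existential quantification: join the systems, sharing $A$ and renaming the auxiliary variables apart.

The basic equation is a noncommutative relative of the geometric series equations of~\cite{NPS,KMN}. The square in it removes the unwanted solutions that come from conjugacy.

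\begin{lemma}\label{lem:shift}
Let $d\ge1$, $H=h^d$, $x\in\Z^+$ and $y,z\in\Z^*$. Then
\[ z\,H(yy)=x\,H(xz) \]
if and only if, for some $k\ge0$, $y=H^k(x)$ and $z=x\,H(xx)\cdots H^k(xx)$.
\end{lemma}
\begin{proof}
These values satisfy the equation. Conversely, let $\ell=|x|$ and $w=xz$. Comparing lengths gives $|y|=\ell$. The word
\[ W=w\,H(yy)=xx\,H(w) \]
satisfies $W[t+2\ell]=W[t]+d$ for $0\le t<|w|$. It is therefore a prefix of the infinite word $\Omega=xx\,H(xx)\,H^2(xx)\cdots$. The difference $\Omega[t+\ell]-\Omega[t]$ is $0$ if $(t\bmod 2\ell)<\ell$, and is $d$ otherwise. Since $W$ ends in the square $H(y)H(y)$, the difference is $0$ for $t=|w|,\ldots,|w|+\ell-1$. Hence $2\ell$ divides $|w|$. As $w\ne\varepsilon$, we have $|w|=2\ell(k+1)$ with $k\ge0$. Now read $y$ and $z$ off $\Omega$.
\end{proof}

For terms $s,t$, let $\mathrm{Sh}(s,t)$ be the equation $Z\,h(tt)\ueq s\,h(sZ)$, where $Z$ is fresh. A \emph{numeral} is a variable $N$ for which $\mathrm{Sh}(A,N)$ belongs to the system. Its value is $h^m(\alpha)$ for a unique $m\in\N$. For a numeral $N$ and a term $s$, the equation
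\[ \mathrm{Sh}(As,\,NY) \]
forces $Y$ to be $h^m(s)$. Indeed, $NY$ must be a shift of $As$, the values of $N$ and $A$ have the same length, and their first letters determine the amount of the shift. Conversely, if $\alpha$ and the value of $s$ lie in $\N^+$, then so do the required values of $Y$ and of the auxiliary variables. We may therefore use $h^N(s)$ as a term, as an abbreviation for such a fresh $Y$.

\begin{lemma}\label{lem:lin}
Linear equations and inequalities with integer coefficients are expressible, and so is divisibility. Finite unions of expressible relations are expressible.
\end{lemma}
\begin{proof}
The constant $k$ is expressed by $N\ueq h^k(A)$, and addition of numerals by $N_3\ueq h^{N_1}(N_2)$. This gives all linear equations and, with slack variables, all linear inequalities.

Let the numerals $N,M$ represent $d,m$, and consider $Z\,h^N(MM)\ueq A\,h^N(AZ)$. For $d\ge1$ it is solvable exactly when $d\mid m$, by Lemma~\ref{lem:shift}. For $d=0$, adding up the letters on both sides gives $m=0$, and in that case $Z=A$ is a solution. So it expresses $d\mid m$, where $0$ divides only $0$.

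For a union we may assume that $R$ and $R'$ are nonempty. The implication ``if $e=0$ then $m=u$'' is expressed by $m+p=u+q$, $e\mid p$, $e\mid q$. A tuple $\bar m$ is in $R\cup R'$ if and only if there are $\bar u\in R$, $\bar u'\in R'$ and $e+e'=1$ such that $e=0$ implies $\bar m=\bar u$, and $e'=0$ implies $\bar m=\bar u'$.
\end{proof}

\section{Rigid Equations}\label{sec:rigid}

In this section a \emph{word equation} is an ordinary one, without $h$, in constants $a_1,\ldots,a_d$ and unknowns $y_1,\ldots,y_k$. Unknowns may take the empty word as value.

\begin{definition}
A word equation is \emph{rigid} if no two occurrences of unknowns are adjacent, and every solution, over any alphabet containing the constants, uses only the letters $a_1,\ldots,a_d$.
\end{definition}

\begin{lemma}\label{lem:rigid}
For a rigid equation, the set of vectors $(|y_1|,\ldots,|y_k|)$ of its solutions is expressible.
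\end{lemma}
\begin{proof}
Erasing some unknowns from a rigid equation gives a rigid equation. Since we can take finite unions, it suffices to give a system that is sound for the length vectors of all solutions and complete for the solutions with nonempty values.

Fix $\alpha\in\Z^+$ and let $\ell=|\alpha|$. Call $(u,m)\in\Z^*\times\N$ a \emph{path} if $\alpha u$ ends in $h^m(\alpha)$. Paths form a monoid under
\[ (u,m)\,(u',m')=(u\,h^m(u'),\;m+m'). \]
Let $D(u)$ be the word of length $|u|$ with
\[ D(u)[t]=(\alpha u)[t+\ell]-(\alpha u)[t]. \]
For two paths, the word $\alpha u\,h^m(u')$ has the prefix $\alpha u$, and its suffix from position $|u|$ on is $h^m(\alpha u')$. Hence $(u,m)\mapsto D(u)$ is a homomorphism from paths to $\Z^*$. The sum of the letters of $D(u)$ telescopes to $\ell m$.

In the given equation make the replacements
\[ a_i\mapsto\bigl(h^{i+1}(A)\,h(A),\;1\bigr),\qquad y_j\mapsto (Y_jN_j,\;m_j), \]
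where $Y_j$ is a variable and $N_j$ is a numeral representing $m_j$. All these pairs are paths. Multiply out both sides and equate the first components. By Section~\ref{sec:shift}, the result can be written as a system over $\{*,h\}$.

\medskip\noindent\underline{Completeness.} Let $\alpha=\lt0$. A word of length $m\ge1$ over $a_1,\ldots,a_d$ is sent to a path $(u,m)$ in which $u\in\N^+$ has length $2m$ and ends in $\lt m$. So a solution with nonempty values supplies values in $\N^+$ for all $Y_j$ and $N_j$, with $m_j=|y_j|$.

\medskip\noindent\underline{Soundness.} Apply $D$ to a solution of the system. The word equation then holds in $\Z^*$ with $a_i$ replaced by
\[ b_i=\lt{i+1}^{\ell}\,\lt{-i}^{\ell} \]
and $y_j$ replaced by a word $w_j$ whose letters add up to $\ell m_j$. Different $b_i$ have no letter in common, and no nonempty proper prefix of $b_i$ is a suffix of $b_i$. Thus distinct occurrences of these words never overlap. As unknowns are not adjacent, every occurrence of some $b_i$ on either side is the image of a constant or lies inside one copy of some $w_j$. Replacing all occurrences of each $b_i$ by the letter $a_i$ therefore gives a solution of the word equation over $\Z\cup\{a_1,\ldots,a_d\}$. By rigidity no integer letter is left, so $w_j$ is a product of words $b_i$. Each of them has sum $\ell$, so there are $m_j$ factors. Hence $(m_1,\ldots,m_k)$ is the length vector of this solution.
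\end{proof}

Next we need a supply of rigid equations.

\begin{definition}
Let $\pi$ be a permutation of $\{1,\ldots,d\}$, let $l\in\N^d$, and let $n=l_1+\cdots+l_d$. Cut $[0,n)$ into consecutive intervals $I_1,\ldots,I_d$, and also into consecutive intervals $J_{\pi(1)},\ldots,J_{\pi(d)}$, where $|I_i|=|J_i|=l_i$. The \emph{interval exchange} $T_{\pi,l}$ is the permutation of $[0,n)$ that translates each $I_i$ onto $J_i$. A permutation is \emph{cyclic} if it has exactly one orbit.
\end{definition}

\begin{lemma}\label{lem:iet}
For every $\pi$, the set of all $l$ for which $T_{\pi,l}$ is cyclic is expressible.
\end{lemma}
\begin{proof}
The map $T=T_{\pi,l}$ does not change if we delete the empty intervals and make the point $n-1$ an interval of its own. This involves finitely many cases, each given by linear conditions on $l$. In each case the new permutation is fixed and the new lengths are affine functions of $l$. By Lemma~\ref{lem:lin} it suffices to treat vectors with all $l_i\ge1$ and $l_d=1$.

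For a cyclic permutation $f$ of $\{1,\ldots,d\}$, let $E_f$ be the word equation
\[ a_1y_1\;a_2y_2\cdots a_dy_d \;=\; a_{f(\pi(1))}y_{\pi(1)}\cdots a_{f(\pi(d))}y_{\pi(d)}, \]
in which $y_d$ stands for the empty word. Take a solution over any alphabet. Let $w$ be the common value of the two sides, let $l_i=1+|y_i|$, and let $p_i=\min I_i$. Call the points $p_i$ \emph{marked}. The equation says precisely that
\begin{equation}\label{eq:w}
w[p_i]=a_i,\qquad w[T(p_i)]=a_{f(i)},\qquad w[T(x)]=w[x]\ \text{ for unmarked } x.
\end{equation}
So the first marked point among $T(p_i),T^2(p_i),\ldots$ is $p_{f(i)}$. Since $f$ is cyclic, all marked points lie on one orbit $O$. In particular $O$ contains $p_d=n-1$.

Suppose there are other orbits, and let $O'$ be the one among them with the least minimum. No $x\in O'$ is marked, so $x-1$ is in the same interval as $x$, and $T(x-1)=T(x)-1$. Hence $O'-1$ is an orbit. Its minimum is smaller, so it equals $O$. But $n-1\notin O'-1$, a contradiction.

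Thus $T$ is cyclic. By (\ref{eq:w}), every letter of $w$ is then a constant, and $E_f$ is rigid.

Conversely, let $T$ be cyclic. Put $w[x]=a_j$, where $p_j$ is the first marked point among $x,T(x),\ldots$, and let $f$ be the first return map on the indices of the marked points. Then $f$ is cyclic and (\ref{eq:w}) holds, so $E_f$ has a solution with $|y_i|=l_i-1$. Now apply Lemma~\ref{lem:rigid} and take the union over all $f$.
\end{proof}

Graphs below may have loops and multiple edges, and these count as cycles. On the vertex set $[0,n)$, the \emph{band} $(s,t,l)\in\N^3$ consists of the $l$ edges $\{s+x,\,t+x\}$, $0\le x<l$. Here $s+l\le n$ and $t+l\le n$ are required. The next lemma uses the familiar walk around a tree.

\begin{lemma}\label{lem:tree}
For fixed $k\ge1$, the relation ``the bands $(s_j,t_j,l_j)$, $1\le j\le k$, form a tree on $[0,n)$'' is expressible.
\end{lemma}
\begin{proof}
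Cut $[0,2kn)$ into $2k$ blocks of length $n$, and call the points $rn+x$, $0\le r<2k$, the \emph{ports} of the vertex $x$. Let $\rho$ add $n$ modulo $2kn$. Its orbits are the port sets of the vertices. To the edge $\{s_j+x,t_j+x\}$ of band $j$ assign the transposition of the ports
\[ (2j-2)n+s_j+x\qquad\text{and}\qquad(2j-1)n+t_j+x. \]
These transpositions are disjoint. Let $\iota$ be their product and let $T=\rho\iota$.

Each block consists of a left, a middle and a right piece, possibly empty. The map $\iota$ exchanges the middle pieces of blocks $2j-2$ and $2j-1$, and $\rho$ rotates the blocks. So $T$ is an exchange of $6k$ intervals. Its permutation depends only on $k$, and its lengths are linear in the parameters. By Lemma~\ref{lem:iet} it remains to show that the graph is a tree if and only if $\sum_j l_j=n-1$ and $T$ is cyclic.

The ports of a connected component form a $T$-invariant set. So if $T$ is cyclic the graph is connected, and with $n-1$ edges it is a tree. Conversely, given a tree, add its edges one at a time and multiply $\rho$ by the corresponding transpositions. Multiplication by a transposition of points from two different orbits merges these orbits. By induction, the orbits are always the port sets of the current components. Hence $T$ is cyclic.
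\end{proof}

\section{Graphs with Three Periods}\label{sec:three}

A vector is \emph{positive} if all its coordinates are greater than $0$. For positive $v\in\Z^3$ and $n\in\Z$, let $\Gamma(v,n)$ be the graph on $[0,n)$ with an edge $\{x,x+v_i\}$ for each $i\in\{1,2,3\}$ and $0\le x<n-v_i$. For $n\le0$ it is the empty forest. Write $\Sigma v=v_1+v_2+v_3$.

\begin{definition}
For $c\ge1$ we define two sets of positive vectors.
\begin{itemize}
\item $v\in G_c$ if, for some $n\in\Z$ with $\Sigma v-2n\le c$, the graph $\Gamma(v,n)$ is a forest.
\item $v\in F_c$ if, for some $n\ge\max_i v_i$ with $\Sigma v-2n\le c$, the graph $\Gamma(v,n)$ becomes a tree when one suitable band, possibly empty, is added.
\end{itemize}
\end{definition}

Clearly $F_c\subseteq G_c$. By Lemma~\ref{lem:tree} with $k=4$, the relation $v\in F_c$ between $v$ and $c$ is expressible.

Let $P(X)=X^3-X^2-X-1$. We identify $u\in\Z^3$ with the element $u_1+u_2\tau+u_3\tau^2$ of the ring $\Z[\tau]=\Z[X]/(P)$. The element $\tau$ is a unit, and
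\[ \tau u=(u_3,\;u_1+u_3,\;u_2+u_3),\qquad \tau^{-1}w=(w_2-w_1,\;w_3-w_1,\;w_1). \]
Division by $\tau$ is a step of the ternary Euclidean algorithm of~\cite{CMR}. The next proof uses the reduction for words with three periods from that paper, in graph form. The link between such words and interval exchanges goes back to Arnoux and Rauzy~\cite{AR}.

\begin{lemma}\label{lem:G}
Let $c\ge1$ and $u,w\in\Z^3$.
\begin{itemize}
\item[(a)] If $w\in G_c$, then $w_1+w_2-w_3\ge-c$.
\item[(b)] If $u$ is positive and $\tau u\in G_c$, then $u\in G_c$.
\item[(c)] If $u_1<u_2<u_3<2u_1$ and $u_3\le c$, then $\tau^m u\in F_c$ for all $m\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $n\ge w_1+w_2$, the first $w_1+w_2$ vertices of $\Gamma(w,n)$ span at least $w_2+w_1$ edges, so there is a cycle. A witness $n$ thus satisfies $\Sigma w-c\le2n<2(w_1+w_2)$.

\medskip
(b) Let $u$ be positive and $n\in\Z$. Note that
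\begin{equation}\label{eq:inv}
\Sigma(\tau u)-2(n+u_3)=\Sigma u-2n.
\end{equation}
The edges of $\Gamma(\tau u,n+u_3)$ are $\{x,x+u_3\}$ for $0\le x<n$, and $\{x,x+u_i+u_3\}$ for $i=1,2$ and $0\le x<n-u_i$. Replace each edge of the second kind by $\{x,x+u_i\}$, and call the result $\Gamma'$. Since $\{x+u_i,x+u_i+u_3\}$ is an edge of the first kind, this changes neither the components nor the number of edges. So $\Gamma'$ is a forest exactly when $\Gamma(\tau u,n+u_3)$ is. As $\Gamma'$ contains $\Gamma(u,n)$, the claim follows from (\ref{eq:inv}).

\medskip
(c) The hypotheses make $u$ positive. First let $m=0$ and take $n=u_3$. Then $c_0=\Sigma u-2n=u_1+u_2-u_3$ satisfies
\[ \gcd(u_1,u_2)\le u_2-u_1<c_0\le c. \]
Let $r$ add $u_1$ modulo $u_1+u_2$. The edges of $\Gamma(u,n)$ are the pairs $\{x,r(x)\}$ with both ends below $n$. The $c_0$ consecutive points of $[n,u_1+u_2)$ meet every orbit of $r$. Hence $\Gamma(u,n)$ is a disjoint union of paths. Their last vertices are the $x<n$ with $r(x)\ge n$, that is, the points of $[n-u_1,u_2)$. Adding the band $(n-u_1,\,n-u_1+1,\,c_0-1)$ produces a tree. So $u\in F_c$.

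It remains to show that $u\in F_c$ implies $\tau u\in F_c$, for any $u$. Take a witness $n$ and its band. Since $n\ge u_3$, the graph $\Gamma'$ of part (b) is $\Gamma(u,n)$ with $u_3$ new leaves attached. So $\Gamma'$ together with the band is a tree. The graph $\Gamma(\tau u,n+u_3)$ together with the band has the same components and the same number of edges, so it is a tree too. Finally $n+u_3\ge\max_i(\tau u)_i$, and (\ref{eq:inv}) applies.
\end{proof}

The idea now is to require that several fixed multiples of $v$ lie in $G_c$ together. By part (a), this confines $v$ to a narrow cone around the dominant eigenvector of $\tau$, as long as $v$ is large compared with $c$. The cone is narrow enough for part (b) to apply to all the multiples, and the argument can be repeated.

The polynomial $P$ has one real root $\lambda$, with $1.839<\lambda<1.84$, and two complex roots $\mu,\bar\mu$, with $\lambda|\mu|^2=1$. For $w\in\Z[\tau]$ let $w(\lambda)$ and $w(\mu)$ be the results of substituting these roots for $\tau$. The map $w\mapsto(w(\lambda),w(\mu))$ is a ring homomorphism and extends to a real linear isomorphism $\mathbb{R}^3\to\mathbb{R}\times\mathbb{C}$. We have $P'(\lambda)>0$. With $\kappa=2P'(\lambda)/P'(\mu)$, Lagrange interpolation gives
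\begin{equation}\label{eq:lag}
P'(\lambda)\,w_3=w(\lambda)+\re\bigl(\kappa\,w(\mu)\bigr).
\end{equation}

For $\beta\in\Z[\tau]$ with $\beta(\lambda)>0$, put $\zeta_\beta=\kappa\,\beta(\mu)/\beta(\lambda)$. These numbers are dense in $\mathbb{C}$, because $\mathbb{Q}^3$ is dense in $\mathbb{R}^3$ and denominators can be cleared. We fix a finite set $B$ of such $\beta$ for which
\begin{itemize}
\item $|\zeta_\beta|\le1$ for all $\beta\in B$, and
\item the convex hull of the $\zeta_\beta$ contains the disc $|z|\le 4/5$.
\end{itemize}
Six points close to the sixth roots of unity will do, since $\sqrt3/2>4/5$. All constants below depend only on $B$.

\begin{lemma}\label{lem:norm}
There is a constant $C$ such that, for all $c\ge1$ and $v\in\Z[\tau]$: if $\beta v\in G_c$ for every $\beta\in B$, then
\[ v(\lambda)\,|v(\mu)|^2\le Cc^3. \]
\end{lemma}
\begin{proof}
Let $X_c$ be the set of all $v$ that satisfy the hypothesis. For $v\in X_c$ the vectors $\beta v$ are positive, so $v(\lambda)>0$.

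For $\varphi$ with $\varphi(\lambda)>0$ let $q(\varphi)=\varphi(\lambda)/|\varphi(\mu)|$. This function is multiplicative, and $q(\tau)=\lambda^{3/2}$. The identity $\tau^2(\tau-1)^3=2$ gives $q(\tau-1)=\lambda^{-1}$. We need four elements:
\[
\begin{array}{l|l|l}
\varphi & (\varphi w)_3 & q(\varphi)\\ \hline
\varphi_0=\tau^{-1}(\tau-1)^2 & w_1+w_2-w_3 & \lambda^{-7/2}<0.12\\
\varphi_1=\tau^{-2} & w_2-w_1 & \lambda^{-3}>0.16\\
\varphi_2=\tau^{-1}(\tau-1) & w_3-w_1 & \lambda^{-5/2}>0.16\\
\varphi_3=\tau^{-1} & w_1 & \lambda^{-3/2}>0.16
\end{array}
\]
The last three entries of the middle column are the coordinates of $\tau^{-1}w$. By (\ref{eq:lag}),
\begin{equation}\label{eq:main}
P'(\lambda)\,(\varphi\beta v)_3=\beta(\lambda)\Bigl(\varphi(\lambda)v(\lambda)+\re\bigl(\zeta_\beta\,\varphi(\mu)v(\mu)\bigr)\Bigr).
\end{equation}

Let $v\in X_c$. By the choice of $B$, some $\beta\in B$ satisfies
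\[ \re\bigl(\zeta_\beta\,\varphi_0(\mu)v(\mu)\bigr)\le-\tfrac45\,|\varphi_0(\mu)v(\mu)|. \]
Lemma~\ref{lem:G}(a) says that $(\varphi_0\beta v)_3\ge-c$. Since $\frac54q(\varphi_0)<0.15$, equation (\ref{eq:main}) yields
\begin{equation}\label{eq:cone}
|v(\mu)|\le0.15\,v(\lambda)+C_1c
\end{equation}
for a constant $C_1>0$.

Suppose that $v(\lambda)\ge100\,C_1c$. Then $|v(\mu)|\le0.16\,v(\lambda)$. As $|\zeta_\beta|\le1$, the right side of (\ref{eq:main}) is positive for $\varphi_1,\varphi_2,\varphi_3$ and every $\beta\in B$. So every $\tau^{-1}\beta v$ is positive, and $\tau^{-1}v\in X_c$ by Lemma~\ref{lem:G}(b).

Each such step divides $v(\lambda)$ by $\lambda$. Starting from any $v\in X_c$, we thus reach $u=\tau^{-m}v\in X_c$ with $m\ge0$ and $u(\lambda)<100\,C_1c$. By (\ref{eq:cone}), $|u(\mu)|\le16\,C_1c$. Since $\lambda|\mu|^2=1$,
\[ v(\lambda)|v(\mu)|^2=u(\lambda)|u(\mu)|^2\le 25600\,C_1^3c^3. \qedhere \]
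\end{proof}

\begin{lemma}\label{lem:Q}
There is an expressible relation $Q\subseteq\N^2$ such that
\begin{itemize}
\item[(a)] $Q(x,y)$ implies $y\le4Cx^3$, and
\item[(b)] $Q(x,x^2)$ holds for all sufficiently large $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q(x,y)$ say that $x\ge1$ and that there is $v\in\N^3$ with
\[ y\le v_3,\qquad \beta v\in F_x\ \text{ and }\ \beta(v+1)\in F_x\quad\text{for all }\beta\in B. \]
Here $1=(1,0,0)$ is the unit of the ring. Multiplication by a fixed $\beta$ is a linear map with integer coefficients, so $Q$ is expressible.

\medskip
(a) One of $w=v$ and $w=v+1$ has $|w(\mu)|\ge1/2$. Lemma~\ref{lem:norm} gives $y\le v_3\le w(\lambda)\le4Cx^3$.

\medskip
(b) The real vectors $w$ with $w(\mu)=0$ and $w(\lambda)>0$ are the positive multiples of $(\lambda^{-1},\lambda-1,1)$, the coefficient vector of $P(X)/(X-\lambda)$. This vector lies in the open cone $w_1<w_2<w_3<2w_1$. Hence there are $\delta,C_2>0$ with the following property. If $u(\lambda)>0$ and $|u(\mu)|\le\delta\,u(\lambda)$, then for all $\beta\in B$ the vector $\beta u$ lies in that cone and $(\beta u)_3\le C_2\,u(\lambda)$.

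Fix $j\in\N$ with $2\lambda^{-j}\le\delta$. For large $x$, let $k\ge0$ be the largest integer with $2C_2\lambda^{k+j}\le x$, and put $v=\tau^{3k+j}\in\N^3$. Both $v$ and $v+1$ have the form $\tau^{2k}u$, with
\[ u=\tau^{k+j}\qquad\text{and}\qquad u=\tau^{k+j}+\tau^{-2k} \]
respectively. In both cases $\lambda^{k+j}\le u(\lambda)\le2\lambda^{k+j}$ and $|u(\mu)|\le1+\lambda^k\le\delta\,u(\lambda)$. Lemma~\ref{lem:G}(c), applied to $\beta u$, shows that $\beta v$ and $\beta(v+1)$ lie in $F_x$.

By (\ref{eq:lag}), $P'(\lambda)v_3\ge\lambda^{3k+j}-|\kappa|$. By the choice of $k$, the number $\lambda^k$ is at least a fixed positive multiple of $x$. So $v_3\ge x^2$ for all large $x$.
\end{proof}

\section{Undecidability of unification with one associative operator}\label{sec:und}

Obtaining multiplication from divisibility and a relation of polynomial growth is an idea of Kosovski\u{\i}~\cite{Kos}. We give the short argument that we need.

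\begin{lemma}\label{lem:mult}
The relation $z=xy$ is expressible.
\end{lemma}
\begin{proof}
We claim that there is $x_0$ such that, for $x\ge x_0$,
\[ y=x^2\quad\Longleftrightarrow\quad Q(x,y)\ \text{ and }\ (x+i)\mid(y+ix)\ \text{ for } i=0,1,2,3. \]
The implication from left to right follows from Lemma~\ref{lem:Q}(b). Conversely, each $x+i$ divides $(y+ix)-x(x+i)=y-x^2$. The least common multiple of $x,\ldots,x+3$ is at least their product divided by the product of their pairwise greatest common divisors, hence at least $x^4/12$. But $|y-x^2|\le4Cx^3+x^2$ by Lemma~\ref{lem:Q}(a). For large $x$ this forces $y=x^2$.

The finitely many $x<x_0$ are covered by Lemma~\ref{lem:lin}. So squaring is expressible, and $z=xy$ is equivalent to $(x+y)^2=x^2+2z+y^2$.
\end{proof}

\begin{theorem}\label{thm:re}
For every recursively enumerable set $R\subseteq\N$ there is one equation $e$ over $\{*,h\}$, without constants and with distinguished variables $A$ and $N$, that has the following property. Let $e_n$ be obtained from $e$ by substituting $h^n(A)$ for $N$. Then for every $n\in\N$ these are equivalent:
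\begin{itemize}
\item[(i)] $n\in R$;
\item[(ii)] $e_n$ has a solution in $\N^+$ with $\alpha=\lt0$;
\item[(iii)] $e_n$ has a solution in $\Z^*$ with $\alpha\ne\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat}, there is a polynomial $p$ with integer coefficients such that $n\in R$ if and only if $p(n,\bar x)=0$ has a solution $\bar x$ in natural numbers. So $R$ is expressible, by Lemmas~\ref{lem:lin} and~\ref{lem:mult}. For the resulting system, completeness gives (i)$\Rightarrow$(ii) and soundness gives (iii)$\Rightarrow$(i). The implication (ii)$\Rightarrow$(iii) is trivial.

To obtain one equation we adapt the usual pairing of word equations (see~\cite{KMP}). If $\alpha\neq\varepsilon$, the two equations $s\ueq t$ and $s'\ueq t'$ are equivalent to
\[ s\,A\,s'\;s\,h(A)\,s'\;\ueq\;t\,A\,t'\;t\,h(A)\,t'. \]
Indeed, in a solution the first halves of the two sides agree, and so do the second halves. If the value of $s$ were shorter than that of $t$, one letter of $t$ would equal both $\alpha[0]$ and $\alpha[0]+1$. By symmetry the two values have the same length, and both equations follow.
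\end{proof}

\begin{theorem}\label{thm:main}
Unification is undecidable modulo each of the following theories, even for a single equation with a fixed number of variables and no constants.
\begin{itemize}
\item[(a)] $\Ah$, with or without a symbol $h^{-1}$ satisfying $h(h^{-1}(X))=h^{-1}(h(X))=X$.
\item[(b)] One-sided distributivity and associativity, that is, axioms (\ref{ax:d}) and (\ref{ax:a}).
\item[(c)] Partial exponentiation with $*$ associative, that is, axioms (\ref{ax:g})--(\ref{ax:a}).
\item[(d)] Axioms (\ref{ax:d}) and (\ref{ax:a}) together with $\mathit{dec}(\ex(X,Y),Y)=\ex(\mathit{dec}(X,Y),Y)=X$.
\end{itemize}
With one free constant, unification is also undecidable modulo
\begin{itemize}
\item[(e)] axioms (\ref{ax:g})--(\ref{ax:a}) together with any theory $\mathcal M$ that does not imply $X=Y$ and whose finite signature contains $\circledast$ but none of $*,\ex,g$. A new symbol $1$ with $X*1=1*X=X$ and $\ex(1,Y)=1$ may be added.
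\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:re} to a set $R$ that is not recursive. In cases (b)--(e), replace every $h(t)$ in $e_n$ by $\ex(t,K)$, where $K$ is one new variable. In case (e), also replace $A$ by the free constant $a$. We show that the resulting equation is unifiable if and only if $n\in R$.

Let $n\in R$ and take a solution as in (ii). Let $V$ be a new variable, or the constant $a$ in case (e). Translate the letter $k$ into the term $h^k(V)$, reading $h$ as $\ex(\cdot,K)$ in cases (b)--(e). In every case the operations $*$ and $h$ satisfy $\Ah$. Since $\N^+$ is free, the translated solution is a unifier.

Conversely, a unifier yields a solution in every model of the theory. For (a)--(d) take $\Z^+$ with concatenation, the shift $h$, its inverse, and
\[ \ex(x,y)=x\circledast y=h(x),\qquad g(x)=x,\qquad \mathit{dec}(x,y)=h^{-1}(x). \]
For (e) take $\Z^*$ with concatenation and
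\[ \ex(x,y)=h(x),\qquad g(x)=1=\varepsilon,\qquad a=\lt0. \]
Here (\ref{ax:g}) holds however $\circledast$ is interpreted. The free $\mathcal M$-algebra on a countably infinite set of generators is countably infinite, so its operations can be transported to $\Z^*$ by a bijection. In both models, a solution of the equation is a solution of $e_n$ as in (iii). Hence $n\in R$.
\end{proof}

\section{Extension and Limitations}

Table~\ref{tab} places Theorem~\ref{thm:main} among the known results. The theory in part (b) is minimal, in that deleting either axiom restores decidability. In part (a) it matters that $h$ has infinite order, since word equations twisted by a finite group of permutations of the alphabet are decidable~\cite{DE}.

Part (d) is the theory of ECB encryption if $\ex$ is read as encryption and $*$ as concatenation. Unification modulo homomorphic encryption is decidable when pairing is not associative~\cite{ALLNR}. Part (d) also has an immediate consequence for reachability. Consider a role that receives one message for each variable of $e_n$, tests $e_n$ with a key $K$ known to the intruder, and sends a secret if the test succeeds. An intruder who can concatenate and encrypt obtains the secret exactly when $n\in R$. So secrecy is undecidable for a single session, if roles may perform arbitrary equality tests.

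\begin{table}[H]
\begin{center}
\begin{tabular}{|l|p{8.6cm}|p{3.8cm}|}
\hline
Ref & Equational theory & Unification\\ \hline
\cite{Mak,BS} & Associativity, with free function symbols & Decidable\\ \hline
\cite{TA,MMN} & One-sided distributivity & Polynomial time\\ \hline
\cite{KMN} & Partial exponentiation, $*$ and $\circledast$ free & Decidable\\ \hline
\cite{KMN} & Partial exponentiation, two Abelian groups & Undecidable\\ \hline
\cite{TA} & Associativity, one-sided distributivity, and a unit for the distributing operator & Undecidable\\ \hline
\cite{SS} & Associativity and two-sided distributivity & Undecidable\\ \hline
\cite{Nar} & Associativity, commutativity and an endomorphism & Undecidable\\ \hline
Here & Associativity with an endomorphism, an automorphism, one-sided distributivity, or partial exponentiation & Undecidable, even without constants\\ \hline
\end{tabular}
\caption{Unification with associativity and distributivity.}\label{tab}
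\end{center}
\end{table}

The equations that we construct are large, and we have not tried to minimize the number of variables. The result leaves room for algorithms on the restricted equations that occur in actual protocols, for instance when the nesting of $h$ in solutions is bounded. It also says nothing about non-Abelian groups with an endomorphism, because Lemmas~\ref{lem:shift} and~\ref{lem:iet} depend on the absence of cancellation.

\end{document}
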